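\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\vol}{\textnormal{vol}}
\newcommand{\supp}{\textnormal{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}

\title{Sharp Clustering Guarantees for Local Hyper-Flow Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper-Flow Diffusion (HFD) finds a low-conductance cluster near a set of seed nodes in a hypergraph with arbitrary submodular cut-costs. Suppose that the seeds cover an $\alpha$ fraction of a target cluster $C$, and that a $\beta$ fraction of them lie in $C$. Fountoulakis, Li and Yang proved that HFD then returns a cluster of conductance $O(\sqrt{\Phi(C)}/(\alpha\beta))$. We improve this to $O(\sqrt{\Phi(C)\ln(3/\beta)/\alpha})$ for the same diffusion and the same rounding. We prove a lower bound that matches in all three parameters at once, and both bounds extend to every $\ell_p$-norm version of HFD. For internally well-connected targets we show that HFD recovers the target and beats the square root. Finally, we give a capacity-limited diffusion that reaches conductance $O(\Phi(C)/\alpha)$ with a number of hyperedge operations nearly linear in the seed volume, times a polynomial in $1/\alpha$ and $1/\Phi(C)$. None of these bounds depends on hyperedge sizes.
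\end{abstract}

\section{Introduction}

Hypergraphs record interactions among more than two entities, such as the products reviewed by one customer or the species that form a motif in a food web. A hyperedge can be split in many ways, and a cut-cost function sets the price of each split. Submodular cut-costs~\cite{LM18} are a broad class that contains the unit cut-cost and the usual cardinality-based ones.

In local clustering we receive a seed set $S$ that overlaps an unknown target cluster $C$. We want a set whose conductance is comparable to the conductance $\Phi(C)$ of the target, without reading the whole hypergraph. The quality of the seeds is described by their \emph{recall} $\alpha=\vol(S\cap C)/\vol(C)$ and their \emph{precision} $\beta=\vol(S\cap C)/\vol(S)$. Fountoulakis, Li and Yang~\cite{FLY21} introduced Hyper-Flow Diffusion (HFD) for this problem. Their main theorem says that, on any submodular hypergraph, a sweep over the HFD solution finds a set of conductance
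\begin{equation}\label{eq:old}
O\big(\sqrt{\Phi(C)}/(\alpha\beta)\big).
\end{equation}

Diffusions are meant for seed sets that are small or noisy, but \eqref{eq:old} says nothing once $\alpha\beta$ falls below $\sqrt{\Phi(C)}$. It also does not say that the output resembles $C$, and it comes without a worst-case local bound on the work. We ask (i) what the true dependence on the seed set is, (ii) when the diffusion recovers the target, and (iii) whether a diffusion for general submodular cut-costs can be run at a provably local cost.

After describing our results and earlier work, we fix notation in Section~\ref{sec:notation} and recall HFD in Section~\ref{sec:hfd}. Section~\ref{sec:clustering} addresses the first two questions and Section~\ref{sec:alg} the third. Complete proofs are in the appendix.

\subsection{Our main contributions}

Our main result replaces \eqref{eq:old} by
\[
O\Big(\sqrt{\Phi(C)\ln(3/\beta)/\alpha}\Big),
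\]
with no change to the method (Theorem~\ref{thm:main}). The gain is quadratic in the recall and exponential in the precision. For the $\ell_p$-norm version of HFD, with $1/p+1/q=1$, we obtain $O((\Phi(C)/\alpha)^{1/q}\ln^{1/p}(3/\beta))$ in place of $O(\Phi(C)^{1/q}/(\alpha\beta))$. These bounds are optimal up to an absolute constant, including the logarithm, whenever $\min\{\alpha,\beta\}\le1/2$ (Theorem~\ref{thm:lower}).

If the seeds lie in a target of internal conductance $\gamma$, and $\Phi(C)$ is well below $\alpha\gamma^2$, we show that the $\ell_2$-norm diffusion does better. Up to logarithmic factors, its output has conductance $O(\Phi(C)/(\gamma\sqrt\alpha))$ and differs from $C$ in an $O(\Phi(C)/(\alpha\gamma^2))$ fraction of its volume (Theorem~\ref{thm:recovery}).

Finally, we give a diffusion that finds conductance below $\psi$ for any $\psi\in[14\Phi(C)/\alpha,1]$. It uses $\tilde O(\vol(S)/(\alpha\psi^2))$ projections onto base polytopes of single hyperedges (Theorem~\ref{thm:alg}).

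\subsection{Previous work}

HFD extends the $p$-norm flow diffusion on graphs of Fountoulakis, Wang and Yang~\cite{FWY20}, whose guarantee has the same factor $1/(\alpha\beta)$. Theorems~\ref{thm:main} and~\ref{thm:lower} settle that case as well. The most recent analysis that we know of is by Chaitanya, Dalleiger and Ruiz~\cite{CDR26}. They give a local subgradient method for HFD and a sweep guarantee for approximate solutions $x$. As the optimization error vanishes, their bound becomes $(3/\alpha)(1+\sqrt\zeta)\sqrt{\Phi(C)}$, where $\zeta=\vol(\supp(x))/\vol(C)$. With the support bound of~\cite{FLY21} this is $O(\sqrt{\Phi(C)}/(\alpha\sqrt\beta))$. Their bound on the explored volume depends on quantities realized during the run.

On graphs, PageRank has a Cheeger-type guarantee from most single seeds in the target~\cite{ACL06}. Hypergraph versions~\cite{LHM20,TMIY20,LVSLG21} concern restricted cut-costs and place conditions on the seed or on its distribution. Like~\cite{FLY21}, we treat an arbitrary seed set of given overlap, and we make no claim about a typical single seed. Improved guarantees for well-connected targets are due to Zhu, Lattanzi and Mirrokni~\cite{ZLM13} for PageRank on graphs, and Theorem~\ref{thm:recovery} is modelled on their result. Capacity releasing diffusion has guarantees of this kind on graphs~\cite{WFHMR17} and, with a dependence on edge size, on hypergraphs~\cite{IG20}.

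Conductance $O(\Phi(C)/\alpha)$ is known to be attainable by minimum-cut computations~\cite{AL08,OZ14,VBK20}; see~\cite{COT23} for cut improvement in submodular hypergraphs. The local analysis of Veldt, Benson and Kleinberg~\cite{VBK20} covers cardinality-based cut-costs, and its running time is cubic in the seed volume. What Theorem~\ref{thm:alg} adds is a nearly linear operation count for arbitrary submodular cut-costs.

Our proofs use the truncation method of Stampacchia~\cite{Sta65} for elliptic equations and the Cheeger inequality of Li and Milenkovic~\cite{LM18}. Related level-set arguments for linear diffusions on graphs appear in~\cite{AC07,AALO18}. Our algorithm is analysed with an exponential potential, as in the local balancing method of Awerbuch and Leighton~\cite{AL94}.

\section{Preliminaries and Notations}\label{sec:notation}

{\bf Submodular hypergraph.} Let $H=(V,E)$ be a finite hypergraph without isolated nodes. Each $e\in E$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=w_e(e)=0$. For $A\subseteq V$ we write $w_e(A)$ for $w_e(A\cap e)$. Cut-costs need not be symmetric. A weighted graph is the case where $|e|=2$ and both proper splits of $e$ cost $1$.

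{\bf Volume, cut, conductance.} For $x\in\RR^V$ let $x(A):=\sum_{v\in A}x_v$, and let $[x]_+$ be the entrywise positive part. The degrees are $d_v:=\sum_{e\ni v}\vartheta_e$, and $D:=\mathrm{diag}(d)$. We set
\[
\vol(A):=d(A),\qquad \vol(\partial A):=\sum_{e}\vartheta_ew_e(A),\qquad
\Phi(A):=\frac{\vol(\partial A)}{\min\{\vol(A),\vol(V\setminus A)\}}.
\]

{\bf Base polytope.} Let $B_e:=\{\rho\in\RR^V:\rho(V)=0,\ \rho(A)\le w_e(A)\text{ for all }A\subseteq V\}$. It contains $0$. Every $\rho\in B_e$ vanishes outside $e$ and satisfies $\|\rho\|_\infty\le1$ and $\|\rho\|_2^2\le\|\rho\|_1\le2$. The Lov\'asz extension of $w_e$ has the two standard descriptions~\cite{Bach13}
\begin{equation}\label{eq:lovasz}
f_e(x):=\max_{\rho\in B_e}\rho^Tx=\int_{-\infty}^{\infty}w_e(\{v:x_v\ge t\})\,dt.
\end{equation}
Since $\rho^Tx=\int\rho(\{v:x_v\ge t\})\,dt$, a point $\rho\in B_e$ attains the maximum if and only if it is \emph{tight} on the level sets of $x$, meaning that $\rho(A)=w_e(A)$ for every set $A=\{v:x_v\ge t\}$.

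{\bf Internal connectivity.} For $A\subseteq R\subseteq V$, let $w_e^R(A):=\min_{B\subseteq V\setminus R}w_e(A\cup B)$. For $\gamma\in(0,1]$, we call $R$ \emph{$\gamma$-connected} if
\[
\sum_e\vartheta_ew_e^R(A)\ge\gamma\min\{\vol(A),\vol(R\setminus A)\}\quad\text{for all }A\subseteq R.
\]
On a graph, the left side is the weight of the edges between $A$ and $R\setminus A$.

\section{Diffusion as an Optimization Problem}\label{sec:hfd}

We recall the model of~\cite{FLY21}. Fix $p\ge2$, $q=p/(p-1)$ and $\sigma\ge0$. The source mass is $\Delta_v=\delta d_v$ for $v\in S$ and $\Delta_v=0$ elsewhere. HFD routes this mass so that node $v$ keeps at most $d_v$ units, plus a penalized excess:
\[
\min_{\phi,z\ge0,\ r_e\in\phi_eB_e}\ \frac1p\sum_e\vartheta_e\phi_e^p+\frac\sigma p\sum_vd_vz_v^p
\quad\text{s.t.}\quad\Delta-\sum_e\vartheta_er_e\le d+\sigma Dz.
\]
We work only with the dual problem
\begin{equation}\label{eq:dual}
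\max_{x\ge0}\ (\Delta-d)^Tx-\frac1q\EE(x)-\frac\sigma q\sum_vd_vx_v^q,
\qquad\text{where }\EE(x):=\sum_e\vartheta_ef_e(x)^q.
\end{equation}
Our statements apply to any optimal solution $\hat x$; one always exists if $\sigma>0$. We call $\hat x_v$ the \emph{height} of $v$ and put $S_h:=\{v:\hat x_v\ge h\}$. The \emph{sweep sets} are the nonempty sets $S_h$ with $h>0$, and HFD outputs one of least conductance.

Write $\phi_e:=f_e(\hat x)^{q-1}$ and $z_v:=\hat x_v^{q-1}$. The first-order conditions for \eqref{eq:dual} say that there are $\rho_e\in B_e$ with $\rho_e^T\hat x=f_e(\hat x)$ and
\begin{equation}\label{eq:kkt}
\Delta_v\le d_v+\sum_e\vartheta_e\phi_e\rho_{e,v}+\sigma d_vz_v\quad\text{for all }v,\text{ with equality if }\hat x_v>0.
\end{equation}

\section{Local Hypergraph Clustering}\label{sec:clustering}

Let $C$ be a nonempty target cluster. We make the following assumptions.

\begin{assumption}\label{as:overlap}
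The numbers $\alpha,\beta\in(0,1]$ satisfy $\vol(S\cap C)\ge\max\{\alpha\vol(C),\beta\vol(S)\}$.
\end{assumption}
\begin{assumption}\label{as:mass}
$\delta\ge3/\alpha$ and $\|\Delta\|_1\le\vol(V)/2$.
\end{assumption}

The upper bound on $\|\Delta\|_1$ makes every sweep set the smaller side of its cut, which is implicit in~\cite{FLY21}. Without it, Theorem~\ref{thm:main} still bounds $\vol(\partial S_h)/\vol(S_h)$, the ratio estimated there.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:overlap} and~\ref{as:mass}, for every $p\ge2$ and $\sigma\ge0$, some sweep set satisfies
\[
\Phi(S_h)\le5\left(\frac{\Phi(C)+\sigma}{\alpha}\right)^{1/q}\left(\ln\frac3\beta\right)^{1/p}.
\]
In particular, if $p=2$ and $\sigma\le\Phi(C)$, then $\Phi(S_h)\le8\sqrt{\Phi(C)\ln(3/\beta)/\alpha}$.
\end{theorem}

The theorem of~\cite{FLY21} requires $\delta=3/\alpha$ and $\sigma\le\beta\Phi(C)/3$, so the admissible parameter range is also larger here. The next result shows that the bound cannot be improved for any $\sigma\le\Phi(C)$.

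\begin{theorem}\label{thm:lower}
Let $p\ge2$, let $\alpha,\beta\in(0,1]$ with $\min\{\alpha,\beta\}\le1/2$, and let $0<\varphi<\alpha$ and $\delta=3/\alpha$. There are a connected weighted graph, a seed set $S$ and a connected target $C$ with $\Phi(C)\le\varphi$ that satisfy Assumptions~\ref{as:overlap} and~\ref{as:mass}, such that for every $\sigma\ge0$ every sweep set has
\[
\Phi(S_h)\ge\frac1{300}\min\left\{1,\left(\frac\varphi\alpha\right)^{1/q}\left(\ln\frac3\beta\right)^{1/p}\right\}.
\]
\end{theorem}

We describe the idea of Theorem~\ref{thm:main} for $p=2$ and $\sigma=0$. The earlier proofs compare the cost of leaving $C$ with the total cost of the diffusion. All seeds contribute to that total, including those far from $C$, and this loses a power of $\beta$. We compare heights instead. If all sweep sets have conductance at least $\psi$, then the energy above height $h$ decays like $\exp(-h\psi^2/(4\delta))$. The extra seeds therefore raise the relevant heights only by a factor $\ln(3/\beta)$. On the other hand, moving the source mass out of $C$ takes a height difference of order $\delta\alpha/\Phi(C)$. Comparing the two scales gives the theorem.

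For general cut-costs, one very high node in $e$ increases the flow between all other nodes of $e$. So the flow out of $C$ cannot be bounded from the heights inside $C$ alone. Lemma~\ref{lem:leak} charges all such hyperedges to the energy above height $h$, at no cost in the edge size.

Applying the same decay estimate inside $C$ gives a recovery guarantee.

\begin{theorem}\label{thm:recovery}
Let $p=2$ and let Assumptions~\ref{as:overlap} and~\ref{as:mass} hold. Suppose that $S\subseteq C$, that $\|\Delta\|_1\le6\vol(C)$, and that $C$ is $\gamma$-connected. Let $0<\varepsilon\le1/100$ and $\sigma>0$ satisfy
\[
\frac{\Phi(C)}{\varepsilon}\le\sigma\le\frac{\alpha\gamma^2}{100\ln(1/\varepsilon)}.
\]
Then $\vol(S_h\triangle C)\le51\varepsilon\,\vol(C)$ for every $h\in[\frac1{4\sigma},\frac1{2\sigma}]$, and $\Phi(S_h)\le104\,\varepsilon\sqrt\sigma$ for some $h$ in this interval.
\end{theorem}

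Taking $\varepsilon=1/100$ and $\sigma=100\Phi(C)$ gives conductance $O(\sqrt{\Phi(C)})$, with no factor of $\alpha$, once $\alpha$ exceeds a constant multiple of $\Phi(C)/\gamma^2$. If $0<\Phi(C)\le1/3$ and $\Phi(C)\ln(1/\Phi(C))\le10^{-4}\alpha\gamma^2$, we may instead take $\sigma=\alpha\gamma^2/(100\ln(1/\Phi(C)))$ and $\varepsilon=\Phi(C)/\sigma$. This gives
\[
\Phi(S_h)=O\left(\frac{\Phi(C)\sqrt{\ln(1/\Phi(C))}}{\gamma\sqrt\alpha}\right).
\]
For constant $\gamma$ and $\alpha\ll1/\ln(1/\Phi(C))$, this is below even the bound $O(\Phi(C)/\alpha)$ that minimum-cut methods give for general targets.

\section{A strongly local diffusion algorithm}\label{sec:alg}

For $\sigma\le\Phi(C)$, the bound of Theorem~\ref{thm:main} tends to $O(\Phi(C)/\alpha)$ as $p\to\infty$. In this limit the penalty on the flow scales $\phi_e$ acts as a capacity. Algorithm~\ref{alg:main} imposes such a capacity directly. In each round, every hyperedge evens out the excess on its nodes as far as the capacity $\eta$ allows. A round resembles an alternating minimization step of~\cite{FLY21}, with independent projections followed by a closed-form update. However, the algorithm does not solve \eqref{eq:dual}, and our analysis does not apply to alternating minimization itself.

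\begin{algorithm}[ht]
\caption{Capacity-limited hyper-flow diffusion}\label{alg:main}
{\bf Input:} source mass $\Delta$ with parameter $\delta$, and $\psi\in(0,1]$.\\
{\bf Initialization:} $m:=\Delta$, \ $W:=\|\Delta\|_1$, \ $\ell:=\ln(4W)$, \ $T:=\lceil8\ell/\psi^2\rceil$.\\
{\bf For $U=\delta,\delta/2,\delta/4,\dots$ while $U>1$,} set $\eta:=\psi U/(4\ell)$ and repeat $T$ times:
\begin{enumerate}
\item Set $u:=D^{-1}[m-d]_+$.
\item If a nonempty set $\{v:u_v\ge t\}$ with $t>0$ has conductance below $\psi$, return it.
\item For each $e$ that meets $\supp(u)$, set $r_e:=\argmin_{r\in\eta B_e}\sum_{v\in e}(u_v-r_v)^2$.
\item Set $m:=m-\sum_e\vartheta_er_e$, where $r_e=0$ for all other hyperedges.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{as:overlap} and~\ref{as:mass} hold, and let $\vartheta_e\ge1$ for all $e$. If $\psi\in(0,1]$ and $\psi\ge14\Phi(C)/\alpha$, then Algorithm~\ref{alg:main} returns a set of conductance below $\psi$ and volume at most $W=\delta\vol(S)$. It accesses at most $W$ distinct hyperedges and computes $O(W\psi^{-2}\log W\log\delta)$ projections.
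\end{theorem}

Each projection involves only the nodes of one hyperedge $e$ and can be computed in time polynomial in $|e|$ from values of $w_e$~\cite{Bach13}. The test in Step~2 needs one sort of $\supp(u)$ and at most $|e|$ values of $w_e$ for each hyperedge meeting $\supp(u)$.

\begin{thebibliography}{99}
\small
\bibitem{AALO18} V.~L. Alev, N.~Anari, L.~C. Lau, and S.~Oveis Gharan. Graph clustering using effective resistance. In \emph{ITCS}, 2018.
\bibitem{AC07} R.~Andersen and F.~Chung. Detecting sharp drops in PageRank and a simplified local partitioning algorithm. In \emph{TAMC}, 2007.
\bibitem{ACL06} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{AL08} R.~Andersen and K.~Lang. An algorithm for improving graph partitions. In \emph{SODA}, 2008.
\bibitem{AL94} B.~Awerbuch and T.~Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. In \emph{STOC}, 1994.
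\bibitem{Bach13} F.~Bach. Learning with submodular functions: A convex optimization perspective. \emph{Foundations and Trends in Machine Learning}, 6(2--3), 2013.
\bibitem{CDR26} M.~Chaitanya, S.~Dalleiger, and L.~Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.
\bibitem{COT23} A.~Chen, L.~Orecchia, and E.~Tani. Submodular hypergraph partitioning: Metric relaxations and fast algorithms via an improved cut-matching game. arXiv:2301.08920, 2023.
\bibitem{FLY21} K.~Fountoulakis, P.~Li, and S.~Yang. Local hyper-flow diffusion. In \emph{NeurIPS}, 2021. arXiv:2102.07945.
\bibitem{FWY20} K.~Fountoulakis, D.~Wang, and S.~Yang. $p$-Norm flow diffusion for local graph clustering. In \emph{ICML}, 2020.
\bibitem{Fuj80} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5(2), 1980.
\bibitem{IG20} R.~Ibrahim and D.~F. Gleich. Local hypergraph clustering using capacity releasing diffusion. arXiv:2003.04213, 2020.
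\bibitem{LHM20} P.~Li, N.~He, and O.~Milenkovic. Quadratic decomposable submodular function minimization: Theory and practice. \emph{JMLR}, 21, 2020.
\bibitem{LM18} P.~Li and O.~Milenkovic. Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering. In \emph{ICML}, 2018.
\bibitem{LVSLG21} M.~Liu, N.~Veldt, H.~Song, P.~Li, and D.~F. Gleich. Strongly local hypergraph diffusions for clustering and semi-supervised learning. In \emph{WWW}, 2021.
\bibitem{OZ14} L.~Orecchia and Z.~A. Zhu. Flow-based algorithms for local graph clustering. In \emph{SODA}, 2014.
\bibitem{Sta65} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Annales de l'Institut Fourier}, 15(1), 1965.
\bibitem{TMIY20} Y.~Takai, A.~Miyauchi, M.~Ikeda, and Y.~Yoshida. Hypergraph clustering based on PageRank. In \emph{KDD}, 2020.
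\bibitem{VBK20} N.~Veldt, A.~R. Benson, and J.~Kleinberg. Minimizing localized ratio cut objectives in hypergraphs. In \emph{KDD}, 2020.
\bibitem{WFHMR17} D.~Wang, K.~Fountoulakis, M.~Henzinger, M.~W. Mahoney, and S.~Rao. Capacity releasing diffusion for speed and locality. In \emph{ICML}, 2017.
\bibitem{ZLM13} Z.~A. Zhu, S.~Lattanzi, and V.~Mirrokni. A local algorithm for finding well-connected clusters. In \emph{ICML}, 2013.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}

\begin{center}\Large Appendices\end{center}

\begin{itemize}
\item Appendix~\ref{app:A} proves the results of Section~\ref{sec:clustering}: the upper bound, the matching lower bound and the recovery guarantee.
\item Appendix~\ref{app:B} analyses the algorithm of Section~\ref{sec:alg}.
\end{itemize}

\section{Approximation guarantees for local hypergraph clustering}\label{app:A}

{\bf Notation.} For $h\ge0$ define
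\[
y^h:=[\hat x-h]_+,\qquad M(h):=\Delta^Ty^h,\qquad
F(h):=\sum_e\vartheta_e\phi_ew_e(S_h),\qquad
\Lambda:=\sum_e\vartheta_e\phi_ew_e(C).
\]
Here $F(h)$ is the flow out of $S_h$, and $\Lambda$ bounds the flow out of $C$. By \eqref{eq:lovasz} we have $f_e(y^h)=\int_h^\infty w_e(S_t)\,dt$. Since $0\le w_e\le1$, it follows that
\begin{equation}\label{eq:trunc}
f_e(y^h)\le f_e(\hat x)\le f_e(y^h)+h.
\end{equation}

\subsection{Technical lemmas}

We first record the balance of mass on $S_h$ and on $C$, and its consequence for the energy above a given height.

\begin{lemma}\label{lem:balance}
For $h>0$,
\begin{align}
\Delta(S_h)&=F(h)+\sum_{v\in S_h}d_v(1+\sigma z_v),\label{eq:level}\\
\Delta(C)&\le\Lambda+\sum_{v\in C}d_v(1+\sigma z_v).\label{eq:target}
\end{align}
For $h\ge0$,
\begin{equation}\label{eq:energy}
\EE(y^h)\le\sum_e\vartheta_e\phi_ef_e(y^h)+\sigma\sum_vd_vz_vy^h_v\le M(h).
\end{equation}
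\end{lemma}

\begin{proof}
Sum \eqref{eq:kkt} over $S_h$, where it is an equality, and use $\rho_e(S_h)=w_e(S_h)$. This gives \eqref{eq:level}. Summing over $C$ and using $\rho_e(C)\le w_e(C)$ gives \eqref{eq:target}. The first inequality of \eqref{eq:energy} follows from \eqref{eq:trunc}. For the second, integrate \eqref{eq:level} over all heights above $h$ and drop the term $d^Ty^h\ge0$.
\end{proof}

In particular $\vol(S_h)\le\|\Delta\|_1$, which is the locality bound of~\cite{FLY21}. Under Assumption~\ref{as:mass}, every sweep set thus has $\Phi(S_h)=\vol(\partial S_h)/\vol(S_h)$. Sweep sets exist, because $\hat x=0$ violates \eqref{eq:kkt} at the seeds.

The next lemma is the Cheeger inequality of~\cite{LM18} when $R=V$. We include the proof because we also need it for $R=C$.

\begin{lemma}\label{lem:cheeger}
Let $R\subseteq V$, $y\ge0$, $\psi>0$ and $Y_t:=\{v:y_v\ge t\}$. Suppose that $\sum_e\vartheta_ew_e^R(Y_t\cap R)\ge\psi\,\vol(Y_t\cap R)$ for all $t>0$. Then
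\[
\EE(y)\ge(\psi/q)^q\sum_{v\in R}d_vy_v^q.
\]
\end{lemma}

\begin{proof}
Let $Q:=\sum_{v\in R}d_vy_v^q$. Let $\bar y_e:=\max_{v\in e\cap R}y_v$, or $0$ if $e\cap R=\emptyset$. Then $\sum_e\vartheta_e\bar y_e^q\le Q$. The value $w_e^R(Y_t\cap R)$ is at most $w_e(Y_t)$, and it is zero for $t>\bar y_e$. Multiply the hypothesis by $qt^{q-1}$, integrate over $t>0$, and apply H\"older's inequality:
\[
\psi Q\le\sum_e\vartheta_e\int_0^{\bar y_e}qt^{q-1}w_e(Y_t)\,dt
\le q\sum_e\vartheta_e\bar y_e^{\,q-1}f_e(y)\le q\,Q^{1/p}\EE(y)^{1/q}.\qedhere
\]
\end{proof}

Combining these two lemmas at every height yields exponential decay.

\begin{lemma}\label{lem:decay}
Let $h_0\ge0$ and $\psi>0$. Suppose that $\EE(y^h)\ge(\psi/q)^q\sum_{v\in S}d_v(y^h_v)^q$ for all $h\ge h_0$. Put $L:=\delta^{p-1}(q/\psi)^p$. Then
\[
M(h_0+t)\le L\|\Delta\|_1\exp(-t/L)\quad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
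Let $h\ge h_0$. The vector $y^h$ is supported in $S_h$. By H\"older's inequality, the hypothesis and \eqref{eq:energy},
\[
M(h)\le\Delta(S_h)^{1/p}\Big(\delta\sum_{v\in S}d_v(y^h_v)^q\Big)^{1/q}
\le\Delta(S_h)^{1/p}\,\delta^{1/q}\,\frac q\psi\,M(h)^{1/q}.
\]
Hence $M(h)\le L\Delta(S_h)$, and in particular $M(h_0)\le L\|\Delta\|_1$. The function $M$ is continuous and piecewise linear, with $M'(h)=-\Delta(S_h)$ away from its breakpoints. Thus $M'\le-M/L$ there, so $M(h)\exp(h/L)$ is nonincreasing for $h\ge h_0$.
\end{proof}

Finally, $M(h)$ controls the mass that leaves $C$ through steep hyperedges or is stored at high nodes.

\begin{lemma}\label{lem:leak}
For every $h>0$,
\begin{align}
\Lambda&\le(2h)^{q-1}\vol(\partial C)+M(h)/h,\label{eq:leak1}\\
\Delta(C)-\vol(C)&\le(2h)^{q-1}\big(\vol(\partial C)+\sigma\vol(C)\big)+M(h)/h.\label{eq:leak2}
\end{align}
\end{lemma}

\begin{proof}
If $f_e(\hat x)\le2h$, then $\phi_e\le(2h)^{q-1}$. Otherwise $f_e(y^h)>h$ by \eqref{eq:trunc}. As $w_e(C)\le1$, in both cases
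\[
\phi_ew_e(C)\le(2h)^{q-1}w_e(C)+\phi_ef_e(y^h)/h.
\]
Summing with weights $\vartheta_e$ and using \eqref{eq:energy} gives \eqref{eq:leak1}. The same two cases for $\hat x_v$ give $z_v\le(2h)^{q-1}+z_vy_v^h/h$. Insert both pointwise bounds into \eqref{eq:target}. By \eqref{eq:energy}, the terms containing $y^h$ add up to at most $M(h)/h$, which proves \eqref{eq:leak2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\psi$ be the least conductance of a sweep set. We may assume $\psi>0$. For $t>0$, the level set of $y^h$ at $t$ is $S_{h+t}$. So Lemma~\ref{lem:cheeger} with $R=V$ shows that Lemma~\ref{lem:decay} applies with $h_0=0$. The assumptions give
\[
\Delta(C)\ge\delta\alpha\vol(C)\ge3\vol(C)\qquad\text{and}\qquad\Delta(C)\ge\beta\|\Delta\|_1.
\]
Let $\ell:=\ln(3/\beta)>1$ and $h:=L\ell$. By Lemma~\ref{lem:decay},
\[
\frac{M(h)}h\le\frac{\beta\|\Delta\|_1}{3\ell}\le\frac{\Delta(C)}3.
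\]
Substitute this into \eqref{eq:leak2}. Since $L^{q-1}=\delta(q/\psi)^q$ and $\vol(\partial C)\le\Phi(C)\vol(C)$, we get
\[
\frac{\delta\alpha\vol(C)}3\le\frac{\Delta(C)}3\le(2\ell)^{q-1}\,\delta\,(q/\psi)^q\,(\Phi(C)+\sigma)\vol(C).
\]
Therefore
\[
\psi\le q\,3^{1/q}2^{1/p}\left(\frac{\Phi(C)+\sigma}\alpha\right)^{1/q}\ell^{1/p}.
\]
The constant equals $2q(3/2)^{1/q}$. It increases on $[1,2]$ and is $2\sqrt6<5$ at $q=2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\kappa:=\varphi/\alpha\in(0,1)$. We use two constructions. Both contain a node $o\notin S\cup C$ that is joined to a pendant node by an edge of weight $\|\Delta\|_1$. Thus $d_o\ge\|\Delta\|_1$ and Assumption~\ref{as:mass} holds. Once Assumption~\ref{as:overlap} is verified, we also have $\vol(C)\le\|\Delta\|_1/3$, so $\Phi(C)=\vol(\partial C)/\vol(C)$.

On a connected graph, \eqref{eq:dual} has at most one optimal solution. Indeed, $|t|^q$ is strictly convex, so two optimal solutions have the same differences along all edges and differ by a constant. Adding a positive constant strictly lowers the objective, because $\|\Delta\|_1<\vol(V)$.

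Let $x$ maximize \eqref{eq:dual} among the nonnegative vectors supported in $S$. It exists and is unique, since the graph is connected and $S\ne V$. The flow from $u$ to $v$ along an edge of weight $\vartheta$ is $\vartheta|x_u-x_v|^{q-1}\mathrm{sign}(x_u-x_v)$. Let $\mathrm{out}(v)$ be the net flow out of $v$. At a seed $v$, optimality gives $\mathrm{out}(v)+\sigma d_vx_v^{q-1}\ge(\delta-1)d_v$, with equality if $x_v>0$. If $x_v=0$, the left side would be at most zero. Hence
\begin{equation}\label{eq:out}
\mathrm{out}(v)=(\delta-1-\sigma x_v^{q-1})\,d_v\quad\text{for all }v\in S.
\end{equation}
The total flow out of $S$ is thus at most $\|\Delta\|_1\le d_o$. If every other node outside $S$ also receives at most its degree, then $x$ satisfies \eqref{eq:kkt}, and so $x=\hat x$.

{\bf Case 1: $\beta\le1/2$.} Here the seeds outside $C$ form a path that rises at least as high as $C$ and enters every sweep set.

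Let $\tau:=(1-\alpha)/3$ and $C:=\{a_1,a_2,b_1,b_2\}$. The edges at $C$ have the following weights, for $i=1,2$:
\[
a_1a_2:\ 1-\kappa,\qquad a_io:\ (1-\tau)\kappa,\qquad a_ib_i:\ \tau\kappa,\qquad b_1b_2:\ 1/\alpha-1-\tau\kappa.
\]
If $\alpha=1$, omit $b_1$ and $b_2$. Then $d_{a_i}=1$, $d_{b_i}=1/\alpha-1$, $\vol(C)=2/\alpha$ and $\vol(\partial C)\le2\kappa=\varphi\vol(C)$. Define
\[
J:=\lfloor\log_2(1/\beta)\rfloor\ge1,\qquad N:=\lceil\kappa^{-1/q}J^{-1/p}\rceil,\qquad n:=(J+1)N.
\]
Add a path $v_1,\dots,v_n,v_{n+1}=o$ in which the edge $v_iv_{i+1}$ has weight $\omega_i:=2^{i/N}/(8N)$. Let $S:=\{a_1,a_2,v_1,\dots,v_n\}$.

The volume of $\{v_1,\dots,v_i\}$ is $P_i=\omega_i+2\sum_{j<i}\omega_j$. We have $1-2^{-1/N}\ge1/(2N)$, and $\omega_j\ge\omega_i/2$ for $j\ge i-N$. Therefore
\begin{equation}\label{eq:prefix}
P_i\le4N\omega_i\ \text{ for all }i,\qquad P_i\ge N\omega_i\ \text{ for }i>N.
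\end{equation}
In particular $\vol(S)=2+P_n\le2+2^J\le2/\beta$, so Assumption~\ref{as:overlap} holds.

By symmetry, $a_1$ and $a_2$ have a common height $X>0$, and \eqref{eq:out} gives $(\kappa+\sigma)X^{q-1}=\delta-1$. Node $b_i$ receives $\tau\kappa X^{q-1}\le\tau\delta=d_{b_i}$, so $x=\hat x$.

We claim that some $v_i$ has height at least $X$. Otherwise \eqref{eq:out} gives $\mathrm{out}(v_i)\ge\kappa X^{q-1}d_{v_i}$ for all $i\le n$. The flow from $v_i$ to $v_{i+1}$ is then at least $\kappa X^{q-1}P_i$, so $x_{v_i}-x_{v_{i+1}}\ge X(\kappa P_i/\omega_i)^{p-1}$. Summing over $i$ and using \eqref{eq:prefix} gives
\[
x_{v_1}\ge X\cdot JN(\kappa N)^{p-1}\ge X,
\]
a contradiction.

Every sweep set therefore contains a path node. If $v_i$ is the last one, the cut has weight at least $\omega_i$, and the set has volume at most $P_i+2\le20N\omega_i$. Its conductance is at least
\[
\frac1{20N}\ge\frac1{40}\min\{1,\kappa^{1/q}J^{1/p}\}.
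\]
Since $\ln(3/\beta)\le3J$ and $p\ge2$, the stated bound follows.

{\bf Case 2: $\beta>1/2$ and $\alpha\le1/2$.} Here $S\subseteq C$, and the whole boundary of $C$ is attached to the seeds.

Let $N:=\lceil\kappa^{-1/q}\rceil$ and $n:=37N$. Take a path $v_1,\dots,v_n,v_{n+1}=b$ with unit weights, and join each of $v_1,\dots,v_n$ to $o$ with weight $\kappa$. Let $S:=\{v_1,\dots,v_n\}$. Every seed has degree at most $3$, and $\vol(S)\ge2n-1\ge72N$. Attach a pendant node $b'$ to $b$, with the weight chosen so that $C:=S\cup\{b,b'\}$ has volume $\vol(S)/\alpha$. Then Assumption~\ref{as:overlap} holds, $\vol(\partial C)=n\kappa\le\varphi\vol(C)$, and
\[
d_b\ge\frac{(1/\alpha-1)\vol(S)}2\ge\frac{\delta\vol(S)}{12}\ge6\delta N.
\]
By \eqref{eq:out}, $\mathrm{out}(v_i)\le3\delta$ for all $i\le n$. At a highest node no edge carries flow inward, so all heights are at most $(3\delta/\kappa)^{p-1}$. The flows $g_i$ from $v_i$ to $v_{i+1}$ satisfy $g_i-g_{i-1}\le3\delta$. If $g_n>6\delta N$, then each of the last $N$ path edges carries more than $3\delta N$. This would give
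\[
x_{v_{n-N+1}}>N(3\delta N)^{p-1}\ge(3\delta/\kappa)^{p-1},
\]
which is impossible. So $g_n\le d_b$ and $x=\hat x$.

Every sweep set is a nonempty subset of $S$. It cuts a path edge and has volume at most $3n\le222\kappa^{-1/q}$, so its conductance is at least $\kappa^{1/q}/222$. Finally, $\ln^{1/p}(3/\beta)\le\sqrt{\ln6}<300/222$.\qed

\subsection{Proof of Theorem~\ref{thm:recovery}}

Now $\phi_e=f_e(\hat x)$ and $z=\hat x$. Write $k:=\vol(C)$. Then $3k\le\Delta(C)=\|\Delta\|_1\le6k$, $\delta\le6/\alpha$ and $\vol(\partial C)\le\varepsilon\sigma k$. Let $L:=4\delta/\gamma^2$. The upper bound on $\sigma$ gives $\sigma L\ln(1/\varepsilon)\le0.24$, and hence
\begin{equation}\label{eq:sL}
\sigma L\le0.06,\qquad\exp(-1/(\sigma L))\le\varepsilon.
\end{equation}
Let $\mu\ge0$ be a median height on $C$, so that the nodes of $C$ strictly above $\mu$ and those strictly below $\mu$ each have volume at most $k/2$. We first show that little mass leaves $C$ and that the median is high.

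\begin{claim}\label{claim:median}
$\Lambda\le27\varepsilon k$ and $\mu\ge1/\sigma$.
\end{claim}

\begin{proof}
For $h\ge\mu$, the support of $y^h$ meets $C$ in volume at most $k/2$. Lemma~\ref{lem:cheeger} with $R=C$ gives
\begin{equation}\label{eq:inner}
\EE(y^h)\ge\frac{\gamma^2}4\sum_{v\in C}d_v(y_v^h)^2.
\end{equation}
Since $S\subseteq C$, Lemma~\ref{lem:decay} gives $M(\mu+t)\le6kL\exp(-t/L)$.

Equation \eqref{eq:level} for small $h>0$ shows that $\sigma d^T\hat x\le6k$. As $d^T\hat x\ge\mu k/2$, we get $\mu\le12/\sigma$. Apply \eqref{eq:leak1} at $h=\mu+1/\sigma\in[1/\sigma,13/\sigma]$ and use \eqref{eq:sL}:
\[
\Lambda\le\frac{26}\sigma\cdot\varepsilon\sigma k+\sigma\cdot6kL\varepsilon\le27\varepsilon k.
\]
By Cauchy--Schwarz, \eqref{eq:inner} and \eqref{eq:energy},
\[
\sum_{v\in C}d_vy_v^\mu\le\sqrt{4kM(\mu)/\gamma^2}\le3kL.
\]
Now \eqref{eq:target} and $\hat x\le\mu+y^\mu$ give $3k\le27\varepsilon k+k+\sigma\mu k+3\sigma Lk$. Thus $\sigma\mu\ge2-0.27-0.18>1$.
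\end{proof}

Let $g(h):=\vol(C\setminus S_h)$, a nondecreasing function of $h$. Since $\Delta(S_h)\le\Delta(C)$, we can compare \eqref{eq:level} with \eqref{eq:target} and cancel the terms of $S_h\cap C$. For $0<h\le1/\sigma$, every node outside $S_h$ has $1+\sigma\hat x_v\le2$, so
\begin{equation}\label{eq:flux}
F(h)+\vol(S_h\setminus C)\le\Lambda+2g(h).
\end{equation}
For $0<a<b\le1/\sigma$, let $x^{a,b}:=\min\{\max\{\hat x,a\},b\}$ entrywise. Then $f_e(x^{a,b})=\int_a^bw_e(S_t)\,dt\le\phi_e$. Therefore
\begin{equation}\label{eq:band}
\EE(x^{a,b})\le\int_a^bF(t)\,dt\le(b-a)\big(\Lambda+2g(b)\big).
\end{equation}
The next claim says that almost all of $C$ is high.

\begin{claim}\label{claim:cover}
$g(1/(2\sigma))\le8\varepsilon k$.
\end{claim}

\begin{proof}
Consider the reversed cut-costs $\bar w_e(A):=w_e(V\setminus A)$. They are submodular, their Lov\'asz extensions are $y\mapsto f_e(-y)$, and $\bar w_e^C(A)=w_e^C(C\setminus A)$. So $C$ is $\gamma$-connected for them too.

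For $0<a<b\le1/\sigma$, put $y:=b-x^{a,b}\ge0$. Then $f_e(-y)=f_e(x^{a,b})$, and $y=b-a$ on $C\setminus S_a$. The support of $y$ meets $C$ in volume $g(b)\le k/2$, because $b\le\mu$. Lemma~\ref{lem:cheeger} for the reversed cut-costs, together with \eqref{eq:band}, gives
\[
\frac{\gamma^2}4(b-a)^2g(a)\le(b-a)\big(\Lambda+2g(b)\big).
\]
When $b-a=24/\gamma^2$, this says that $g(a)\le\Lambda/6+g(b)/3$. Apply it $j=\lceil\ln(1/\varepsilon)\rceil$ times, starting from $b=1/\sigma$. The total descent is at most $48\ln(1/\varepsilon)/\gamma^2<1/(2\sigma)$. Hence
\[
g(1/(2\sigma))\le\Lambda/4+3^{-j}k/2\le8\varepsilon k.\qedhere
\]
\end{proof}

Fix $a=1/(4\sigma)$ and $b=1/(2\sigma)$. By the two claims, $\Lambda+2g(b)\le43\varepsilon k$. By \eqref{eq:flux}, the set $Z:=(C\setminus S_b)\cup(S_a\setminus C)$ has volume at most $51\varepsilon k$. It contains $S_h\triangle C$ for all $h\in[a,b]$, which proves the first assertion.

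A hyperedge that misses $Z$ has $w_e(S_h)=w_e(C)$ for all $h\in[a,b]$. The hyperedges that meet $Z$ have total weight at most $\vol(Z)$. By Cauchy--Schwarz, \eqref{eq:band} and $\sigma\le1$,
\[
\begin{split}
\frac1{b-a}\int_a^b\vol(\partial S_h)\,dh
&\le\vol(\partial C)+\frac{\sqrt{\vol(Z)\,\EE(x^{a,b})}}{b-a}\\
&\le\varepsilon\sigma k+\varepsilon k\sqrt{4\cdot51\cdot43\,\sigma}\le95\,\varepsilon\sqrt\sigma\,k.
\end{split}
\]
Some $h\in[a,b]$ has a cut no larger than this average. It also has $\vol(S_h)\ge k-g(b)\ge0.92k$, so $\Phi(S_h)\le104\,\varepsilon\sqrt\sigma$.\qed

\section{Analysis of the strongly local algorithm}\label{app:B}

We begin with two properties of the projection in Step~3. The second is an instance of the classical fact that a minimum-norm base also minimizes symmetric separable convex functions~\cite{Fuj80,Bach13}.

\begin{lemma}\label{lem:proj}
Let $u\ge0$ and $\eta,\lambda>0$. Let $r_e$ minimize $\sum_{v\in e}(u_v-r_v)^2$ over $r\in\eta B_e$, and put $y_{e,v}:=u_v-r_{e,v}$ for $v\in e$. Then $y_e\ge0$, and for every $\rho\in B_e$,
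\[
\sum_{v\in e}\exp(\lambda y_{e,v})\le\sum_{v\in e}\exp\big(\lambda(u_v-\eta\rho_v)\big).
\]
\end{lemma}

\begin{proof}
The optimality condition for a projection says that $r_e/\eta$ maximizes $\rho^Ty_e$ over $B_e$. It is therefore tight on the level sets of $y_e$. For $P:=\{v\in e:y_{e,v}\ge0\}$ this gives $r_e(e\setminus P)=-\eta w_e(P)\le0$. But $r_{e,v}=u_v-y_{e,v}>0$ on $e\setminus P$, so $P=e$.

The vector $\exp(\lambda y_e)$ has the same level sets as $y_e$, so $r_e/\eta$ also maximizes $\rho^T\exp(\lambda y_e)$. By convexity, the right side of the claimed inequality minus the left side is at least $\lambda(r_e-\eta\rho)^T\exp(\lambda y_e)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

{\bf Locality.} In a given round, call $e$ \emph{active} if it meets $\supp(u)$, and set $y_e=0$ for inactive $e$. Since $m_v=\min\{m_v,d_v\}+d_vu_v$, the mass after the round is
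\begin{equation}\label{eq:update}
m'_v=\min\{m_v,d_v\}+\sum_{e\ni v}\vartheta_ey_{e,v}.
\end{equation}
By Lemma~\ref{lem:proj}, the mass stays nonnegative, and a node with $m_v\ge d_v$ keeps this property. The total mass is always $W$. Hence the nodes that ever lie in $\supp(u)$ have total volume at most $W$. The hyperedges that meet them have total weight at most $W$, so there are at most $W$ of them. There are $\lceil\log_2\delta\rceil$ values of $U$, each giving a \emph{phase} of $T$ rounds. This proves the bounds on volume and work.

It remains to show that a set is returned. Suppose that it is not.

\begin{claim}\label{claim:halve}
If $u\le U$ at the start of the phase with parameter $U$, then $D^{-1}[m-d]_+\le U/2$ at its end.
\end{claim}

\begin{proof}
Let $\lambda:=2\ell/U$ and $\tau:=\lambda\eta=\psi/2$. In a given round, put $a_v:=\exp(\lambda u_v)-1$ and $G:=d^Ta$. Primes denote values after the round.

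By \eqref{eq:update}, $u'_v\le\sum_{e\ni v}(\vartheta_e/d_v)y_{e,v}$. Jensen's inequality gives
\[
G'\le\sum_{e\text{ active}}\vartheta_e\sum_{v\in e}\big(\exp(\lambda y_{e,v})-1\big).
\]
For an active $e$, choose $\rho\in B_e$ with $\rho^Ta=f_e(a)$. Recall that $\rho(e)=0$, $\|\rho\|_\infty\le1$ and $\|\rho\|_2^2\le2$. By Lemma~\ref{lem:proj} and the bound $\exp(s)\le1+s+s^2$ for $|s|\le1$,
\[
\begin{split}
\sum_{v\in e}\big(\exp(\lambda y_{e,v})-1\big)
&\le\sum_{v\in e}\big((1+a_v)(1-\tau\rho_v+\tau^2\rho_v^2)-1\big)\\
&\le(1+\tau^2)a(e)-\tau f_e(a)+2\tau^2.
\end{split}
\]
The level sets of $a$ at positive thresholds are those of $u$. They have volume at most $W\le\vol(V)/2$, and none was returned in Step~2. So \eqref{eq:lovasz} gives $\sum_e\vartheta_ef_e(a)\ge\psi G$, and inactive hyperedges contribute nothing to this sum. Summing over the active hyperedges,
\[
G'\le(1+\tau^2-\tau\psi)G+2\tau^2W=\Big(1-\frac{\psi^2}4\Big)G+\frac{\psi^2}2W.
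\]
At the start of the phase $G\le W\exp(2\ell)$. After $T\ge8\ell/\psi^2$ rounds we therefore have $G\le W+2W$. Since $d_v\ge1$ and $W\ge1$, every node then satisfies $\exp(\lambda u_v)\le4W$, that is, $u_v\le\ell/\lambda=U/2$.
\end{proof}

Initially $u\le\delta$, and the last phase has $U\le2$. By Claim~\ref{claim:halve}, the final mass satisfies $m\le2d$. The net amount of mass that has left $C$ is thus at least
\[
\Delta(C)-2\vol(C)\ge\Delta(C)/3\ge\delta\alpha\vol(C)/3.
\]
On the other hand, one round moves a net amount $\sum_e\vartheta_er_e(C)\le\eta\,\vol(\partial C)$ out of $C$. Since $T\le9\ell/\psi^2$, we have $T\eta\le9U/(4\psi)$, and the values of $U$ add up to at most $2\delta$. Therefore
\[
\frac{\delta\alpha\vol(C)}3\le\frac{9\delta}{2\psi}\,\vol(\partial C).
\]
This gives $0<\psi\le13.5\,\Phi(C)/\alpha$, contradicting $\psi\ge14\Phi(C)/\alpha$.\qed

\end{document}
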